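# Age matters: Asymptotically minimax shrinkage of large portfolios with return histories of unequal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean–variance portfolio choice when the $p$ assets have gap-free return histories of different lengths, all of order $p$. Returns are i.i.d. over time and the maximal Sharpe ratio is bounded. Ordering the assets by age produces nested markets, and we call the limit of their efficient frontiers the profile. We find, in closed form, the best out-of-sample efficient frontier that any rule can guarantee asymptotically over all markets with a given nondegenerate profile. One data-driven double shrinkage estimator attains it for all such profiles, under a fourth-moment condition and with no bound on the eigenvalues of the covariance matrix. For normal returns we also solve the finer problem in which the limiting distribution of the individual assets' contributions is given; there a nonlinear estimator is optimal. The impossibility results cover all measurable rules and need only condition numbers that grow arbitrarily slowly. The minimum variance and tangency portfolios are special cases. We also show that the maximum likelihood portfolio can be worse, by an arbitrarily large factor, than discarding the long histories.

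## 1 Introduction

Let $\mu$ and $\Sigma$ be the mean vector and covariance matrix of $p$ excess returns. The efficient frontier is determined by the $2\times2$ matrix
$$R_p=B^\top\Sigma^{-1}B,\qquad B=(\mathbf 1,\mu)$$
(Merton, 1972). The smallest variance subject to $B^\top w=s$ is $s^\top R_p^{-1}s$. The global minimum variance (GMV) is $1/R_{p,11}$, and the largest squared Sharpe ratio is $R_{p,22}$.

An investor who has to estimate $\mu$ and $\Sigma$ holds combinations of estimated funds, the columns of a matrix $W$. Their out-of-sample frontier is determined in the same way by
$$\mathcal R(W)=B^\top W(W^\top\Sigma W)^{+}W^\top B .$$
With $\|w\|_\Sigma^2=w^\top\Sigma w$, we have for every $a\in\mathbb R^2$
$$a^\top\{R_p-\mathcal R(W)\}a=\min_x\|Wx-\Sigma^{-1}Ba\|_\Sigma^2 .\tag{1.1}$$

This loss does not vanish when $p$ is comparable to the sample size (El Karoui, 2010). It can be reduced by shrinking the weights (Kan and Zhou, 2007; Bodnar, Parolya and Schmid, 2018) or the covariance matrix (Ledoit and Wolf, 2017). Bodnar, Parolya and Thorsén (2024) do both at once. Kelly et al. (2023) and, for regression, Lu, Goodhill and Hu (2026) optimize over general spectral filters.

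All these methods take a rectangular data matrix. The index-tracking study of Bodnar, Parolya and Thorsén (2024) shows what this leaves out: the index changes its members, and assets have to be selected by data availability. To obtain a rectangle one must drop young assets or early observations.

The classical remedy is due to Anderson (1957) and Stambaugh (1997), who regress each asset on the older ones over its own history. Gramacy, Lee and Silva (2007) and Gramacy and Pantaleo (2010) regularize these regressions for large $p$. We know of no earlier result that gives the high-dimensional out-of-sample risk of such a procedure, or the best risk that is possible.

We determine the best attainable frontier for any pattern of listing dates with histories of order $p$. The upper and lower bounds match in their constants, and the competing rules are not restricted to a shrinkage class. The optimal rule shrinks twice. A Tikhonov-type term shrinks the estimated gain from each group of younger assets. A second factor, one minus the ratio of the group's age rank to its history length, shrinks its portfolio weights.

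Section 2 gives the deterministic equivalents and the bound for all rules. Section 3 constructs estimators that attain the bound. Section 4 compares them with standard strategies, and Section 5 concludes. All proofs are in the appendix (Section 6).

## 2 Out-of-sample frontier and shrinkage estimation

Dates are counted backwards from the present. The return $y_{tj}$ of asset $j$ is observed for $t\le n_j$, where $n_1\ge\dots\ge n_p$ are nonrandom.

Let $\alpha_j,\beta_j,\sigma_j^2$ be the intercept, slopes and residual variance in the population regression of asset $j$ on assets $1,\dots,j-1$. Put
$$\theta_j=\frac1{\sigma_j}\binom{1-\mathbf 1^\top\beta_j}{\alpha_j},\qquad R_j=\sum_{i=1}^j\theta_i\theta_i^\top,\qquad Q_j=R_j+J,\qquad J=\operatorname{diag}(0,1).$$
Then $R_j$ is the frontier matrix of the $j$ oldest assets, and $\theta_j=0$ is the spanning condition of Huberman and Kandel (1987). We let $p\to\infty$ under the following assumptions.

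**(A1)** We have $n_1=O(p)$, and $n_{\lceil up\rceil}/p\to h(u)$ at each continuity point $u\in(0,1]$ of a function $h$. This function is positive, nonincreasing and right-continuous on $[0,1]$, and continuous at $1$.

**(A2)** The vectors $y_t$ are i.i.d. and $\Sigma\succ0$. For a constant $\kappa$, the vector $x=\Sigma^{-1/2}(y_t-\mu)$ satisfies $\operatorname{Var}(x^\top Ax)\le\kappa\operatorname{tr}A^2$ for all symmetric $A$.

**(A3)** The matrix-valued measures $\sum_j\theta_j\theta_j^\top\delta_{j/p}$ converge weakly on $[0,1]$ to a finite measure $dR$. The *profile* $R(u)=dR([0,u])$ satisfies $R_{11}(u)>0$ for $u>0$.

Assumption (A2) holds if $x$ has independent entries with bounded fourth moments. In (A3) the unit of returns may depend on $p$, so finiteness only requires a bounded maximal Sharpe ratio. Convergence then holds along subsequences.

In units with $R_{p,11}=1$, the positivity in (A3) holds if $\Sigma$ has a bounded condition number. It also holds if a target portfolio of the oldest assets, with bounded relative loss, replaces one of them and is listed first.

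For the finer result we add:

**(A4)** The empirical law of $(j/p,\sqrt p\,\theta_j)$, $j\le p$, converges weakly to $du\,F_u(d\vartheta)$.

Let $r$ be the density of the absolutely continuous part of $dR$. Fatou's lemma gives
$$\int\vartheta\vartheta^\top F_u(d\vartheta)\preceq r(u)\quad\text{for a.e. }u.\tag{2.1}$$

### 2.1 Sample portfolios of nested markets

As in Pav (2013), we handle the mean by adjoining a constant to the returns. For $m\le n_j$ let
$$A_{j,m}=\sum_{t\le m}\binom{1}{y_{t,1:j}}\binom{1}{y_{t,1:j}}^{\!\top},\qquad H_j=\begin{pmatrix}0&-1\\ \mathbf 1_j&0\end{pmatrix},\qquad \hat Q_{j,m}=(m-j)H_j^\top A_{j,m}^{-1}H_j .$$
Let $W_{j,m}\in\mathbb R^{p\times2}$ be $(m-j)A_{j,m}^{-1}H_j$ with its first row deleted and zero rows appended. Its columns are proportional to the sample GMV and tangency portfolios of the $j$ oldest assets on the latest $m$ dates. We put $n_0=n_1$. A fund whose definition involves a singular inverse is set to zero.

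**Theorem 2.1.** *Assume (A1)–(A3), and let $2\le K=p^{o(1)}$. There is $\gamma>0$ such that the following holds uniformly in*
$$0\le j\le j'\le p,\qquad n_p\le m'\le m\le n_j,\qquad m'\le n_{j'},\qquad j'/m'\le1-1/K .$$
*For each such choice, with probability $1-O(p^{-\gamma})$ and up to errors $O(p^{-\gamma})$,*
$$\hat Q_{j,m}\approx Q_j,\qquad B^\top W_{j,m}\approx R_j,\qquad W_{j,m}^\top\Sigma W_{j',m'}\approx\frac{Q_j}{1-j/m}-J .$$

The last expression does not depend on $(j',m')$. Thus the sample funds have asymptotically uncorrelated increments as assets are added and dates are dropped.

To use this, take $0=j_0<j_1<\cdots$ and set
$$m_k=n_{j_k},\qquad c_k=\frac{j_k}{m_k},\qquad \eta_k=\frac{j_k-j_{k-1}}{m_k-j_{k-1}},$$
$$D_k=W_{j_k,m_k}-W_{j_{k-1},m_k},\qquad \Delta_k=R_{j_k}-R_{j_{k-1}} .$$
For groups with $c_k,c_l\le1-1/K$, Theorem 2.1 gives
$$B^\top D_k\approx\Delta_k,\qquad D_k^\top\Sigma D_k\approx\frac{\Delta_k+\eta_kQ_{j_{k-1}}}{1-c_k},\qquad D_k^\top\Sigma D_l\approx0\quad(k\ne l).\tag{2.2}$$
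The oracle combination of the $D_k$ is therefore the doubly shrunk fund
$$\sum_k(1-c_k)\,D_k\,(\Delta_k+\eta_kQ_{j_{k-1}})^{-1}\Delta_k .\tag{2.3}$$

### 2.2 The best attainable frontier

Define
$$c(u)=\frac u{h(u)},\qquad \mathcal U=\{u\in[0,1]:c(u)<1\},\qquad Q(u)=R(u)+J,\qquad N(u)=\frac{Q(u)}{h(u)-u}.$$
Write $r:N=r(r+N)^{-1}N$ for the parallel sum. For independent $\vartheta\sim F$ and $Z\sim\mathcal N(0,N)$, put $\operatorname{mmse}(F,N)=E\operatorname{Cov}(\vartheta\mid\vartheta+Z)$. The two frontiers of this paper are
$$R^{\rm lin}=\int_{\mathcal U}(1-c)\,dR-\int_{\mathcal U}(1-c)\,(r:N)\,du,\tag{2.4}$$
$$R^{*}=\int_{\mathcal U}(1-c)\,dR-\int_{\mathcal U}(1-c)\operatorname{mmse}(F_u,N(u))\,du.\tag{2.5}$$
By Lemma 6.3 below, $R^*\succeq R^{\rm lin}$, with equality when $F_u=\mathcal N(0,r(u))$. Since $r-r:N=r(r+N)^{-1}r$, (A3) implies $R^{\rm lin}_{11}>0$.

We write $X\preceq Y+o_P(1)$ if the positive part of $X-Y$ tends to zero in probability.

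**Theorem 2.2.** *Let the history lengths satisfy (A1). Let $dR$ be any finite positive semidefinite measure on $[0,1]$ with $R_{11}(u)>0$ for $u>0$, and let $(F_u)$ satisfy (2.1). Fix $q\ge1$ and any sequence $\chi_p\to\infty$.*

*For every sequence of measurable rules $W_p\in\mathbb R^{p\times q}$, there are normal models satisfying (A2)–(A4) with this $R$ and $F$, and with condition number at most $\chi_p$ for large $p$, along which*
$$\mathcal R(W_p)\preceq R^*+o_P(1).$$
*In particular, if only $R$ is prescribed, there are such models with $\mathcal R(W_p)\preceq R^{\rm lin}+o_P(1)$.*

The rule is allowed to know $R$ and $F$. The factor $1-c$ in (2.4) is the price of hedging an asset with older ones. The subtracted integral is the price of learning what the asset adds. Assets whose age rank exceeds their history length contribute nothing to the guarantee.

## 3 Bona fide estimation

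Let $K\to\infty$ with $K=p^{o(1)}$, and take $j_k=\lfloor kp/K\rfloor$. Call group $k$ *active* if $c_k\le1-1/K$. Let $\hat Q_*$ be $\hat Q_{j_k,m_k}$ for the last active group. Put
$$\hat\Delta_k=\hat Q_{j_k,m_k}-\hat Q_{j_{k-1},m_k},\qquad \hat\Lambda_k=\eta_k\hat Q_{j_{k-1},m_k}+K^{-2}\hat Q_* .$$
The data-driven version of (2.3), and the estimate of its frontier, are
$$\hat W=\sum_{k\text{ active}}(1-c_k)D_k(\hat\Delta_k+\hat\Lambda_k)^{-1}\hat\Delta_k,\qquad \hat R=\sum_{k\text{ active}}(1-c_k)\hat\Delta_k(\hat\Delta_k+\hat\Lambda_k)^{-1}\hat\Delta_k .$$

**Theorem 3.1.** *Under (A1)–(A3),*

*(i) $B^\top\hat W=\hat R+o_P(1)$ and $\hat W^\top\Sigma\hat W=\hat R+o_P(1)$;*

*(ii) $R^{\rm lin}\preceq\hat R+o_P(1)$, and hence $R^{\rm lin}\preceq\mathcal R(\hat W)+o_P(1)$.*

Together with Theorem 2.2, this identifies the asymptotic minimax values for every profile. The minimax variance of a fully invested portfolio is $1/R^{\rm lin}_{11}$, attained by the normalized first column of $\hat W$. The maximin squared Sharpe ratio is $R^{\rm lin}_{22}$. Normal returns are least favourable under (A2).

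To reach $R^*$ we shrink each asset nonlinearly. Put $\varrho_j=j/n_j$. If $\varrho_j<1$, regress asset $j$ on a constant and the older assets over its $n_j$ dates. Let $\hat\alpha_j,\hat\beta_j$ be the least squares estimates and $\hat\sigma_j^2$ the unbiased residual variance. Set
$$\hat v_j=\frac{(-\hat\beta_j^\top,1,0,\dots,0)^\top}{\hat\sigma_j},\qquad \hat\theta_j=\binom{\mathbf 1^\top\hat v_j}{\hat\alpha_j/\hat\sigma_j},\qquad U_j=\frac{W_{j-1,n_j}}{n_j-j+1},\qquad N_j=\frac{\hat Q_{j-1,n_j}}{n_j-j+1}.$$
Let $C_j=\operatorname{diag}(N_j)^{1/2}$. The entries of $C_j^{-1}\hat\theta_j$ are the two $t$-statistics for spanning.

For $\psi\in C_c^\infty((0,1)\times\mathbb R^2;\mathbb R^2)$ define $f_1(x)=x$ and $f_j(x)=x+C_j\psi(j/p,C_j^{-1}x)$ for $j\ge2$. With $\nabla f_j$ denoting the Jacobian, put
$$X(\psi,\delta)=\sum_{j:\ \varrho_j\le1-\delta}(1-\varrho_j)\Big\{\hat v_jf_j(\hat\theta_j)^\top-U_j\nabla f_j(\hat\theta_j)^\top\Big\}.$$
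The second term removes the bias caused by using one regression both to hedge the asset and to choose its weight.

Fix a countable set of functions $\psi$ that is dense in the supremum norm. List all pairs $(\psi,\delta)$ with $\psi$ in this set and $\delta\in\{1/2,1/3,\dots\}$. The estimator is built as follows.

1. Set aside the latest $\lceil\sqrt p\rceil$ dates.
2. From the other dates compute $\hat W$, the first $\lfloor\log p\rfloor$ funds $X(\psi,\delta)$, and any matrix $W^\circ$ with a fixed number of columns. Let the columns of $V$ be a basis of their joint span.
3. Let $\bar y$ be the mean of $y_t$, and $S_V$ the sample covariance matrix of $V^\top y_t$, on the reserved dates. With $B_V=V^\top(\mathbf 1,\bar y)$, put $\tilde W=VS_V^{-1}B_V$ and $\tilde R=B_V^\top S_V^{-1}B_V$.

**Theorem 3.2.** *Under (A1)–(A3),*

*(i) $B^\top\tilde W=\tilde R+o_P(1)$ and $\tilde W^\top\Sigma\tilde W=\tilde R+o_P(1)$;*

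*(ii) $R^{\rm lin}\preceq\tilde R+o_P(1)$ and $\mathcal R(W^\circ)\preceq\tilde R+o_P(1)$;*

*(iii) if the returns are normal and (A4) holds, then $R^*\preceq\tilde R+o_P(1)$.*

Thus for normal returns one estimator attains the bound of Theorem 2.2 for every $R$ and $F$. The matrix $W^\circ$ may contain an arbitrary target, or a ridge or double shrinkage portfolio fitted to the unreserved dates. By (ii), nothing is lost asymptotically relative to these portfolios.

## 4 Comparison to benchmark strategies

The comparisons below concern the GMV portfolio. They are limits obtained from the theorems, not simulations.

**Equal histories.** Let $p/n\to c<1$. List first a target with limiting relative loss $L_b$, and use the two groups $\{1\}$ and $\{2,\dots,p\}$. By (2.2), the best combination of the first columns of $D_1$ and $D_2$ has limiting relative loss $cL_b/\{c+(1-c)L_b\}$. This is the value for the estimator of Bodnar, Parolya and Schmid (2018).

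**Maximum likelihood.** Let $j$ old assets have $m_1$ observations and the others $m_2<m_1$, with $\lim p/m_2<1$. Suppose that $R$ is continuous at $\lim j/p$, and that $R_{j,11}\to1$ and $R_{p,11}\to1+\rho$.

Let $w_0,w_1,w_2$ be the first columns of $W_{j,m_1},W_{j,m_2},W_{p,m_2}$. Let $x_0,x_1,x_2$ be the limits of $(1-j/m_1)^{-1}$, $(1-j/m_2)^{-1}$ and $(1-p/m_2)^{-1}$. By block inversion, the Anderson–Stambaugh maximum likelihood estimate of $\Sigma^{-1}\mathbf 1$ is asymptotically $x_0w_0-x_1w_1+x_2w_2$. By Theorem 2.1, the normalized portfolio has limiting variance
$$\frac{(x_0-x_1+x_2)^2x_0+(x_2-x_1)^2(x_1-x_0)+x_2^2\{(1+\rho)x_2-x_1\}}{(x_0-x_1+x_2+\rho x_2)^2}.$$
Discarding the early dates gives $x_2/(1+\rho)$. The best fixed combination of $w_0$ and $w_2-w_1$ gives
$$\Big\{\frac1{x_0}+\frac{\rho^2}{(1+\rho)x_2-x_1}\Big\}^{-1}.$$
By Theorems 2.2 and 3.1, $\hat W$ does at least this well. For $j=0.9p$, $m_1=9p$, $m_2=1.25p$ and $\rho=0.25$ we obtain:

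| Strategy | Limiting variance |
|---|---|
| Maximum likelihood, all data | 5.51 |
| All assets, common window | 4.00 |
| Old assets only | 1.11 |
| $\hat W$ | at most 1.09 |
| Known $\Sigma$ | 0.80 |

Now let $x_0\to1$ and $x_1\to x_2=x$, with $\rho=1/x$. Maximum likelihood gives $(1+x^2)/4$, while the common window gives less than $x$. So using the extra data through the likelihood can raise the variance by an arbitrarily large factor.

**The best cutoff by age.** Fix a small $\delta>0$. Let $h=2$ on $[0,1-\delta]$, and let $h$ then fall linearly to $h(1)=1/(1-\delta)$. Take $R=\operatorname{diag}(1/(1-c),0)$.

For every nonrandom choice of $j$, the sample GMV portfolio of the $j$ oldest assets on their common window has variance at least $1-o_P(1)$. On the other hand, $(1-c)(r:N)\preceq Q/h$, so
$$R_{11}^{\rm lin}\ge1+\log(1/\delta)-\int_0^1\frac{R_{11}}h\,du\ge\log(1/\delta)-1 .$$
Hence $\hat W$ can beat every such rectangle by an arbitrarily large factor.

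## 5 Summary

For i.i.d. returns with gap-free histories of order $p$, (2.4) is the best frontier that can be guaranteed for a given nondegenerate profile. A closed-form double shrinkage rule attains it under (A2). For normal returns, (2.5) is the best frontier when $F$ is also given, and a nonlinear rule attains it without knowing $F$.

These guarantees are asymptotic and refer to the worst market with the given profile. Further structure, such as a fixed bound on the condition number, may allow more. We have not studied finite-sample performance.

## 6 Appendix

Let $\Sigma=LL^\top$ with $L$ lower triangular. Put $z_t=(1,L^{-1}(y_t-\mu))$, with coordinates $0,\dots,p$. After enlarging $\kappa$, (A2) gives
$$Ez_tz_t^\top=I,\qquad \operatorname{Var}(z_t^\top Az_t)\le\kappa\operatorname{tr}(AA^\top)\quad\text{for all }A.\tag{6.1}$$
In particular, $E(\xi^\top z_t)^4\le(1+\kappa)|\xi|^4$.

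An affine function $w_0+w^\top y_t$ equals $v^\top z_t$ with $v=(w_0+w^\top\mu,L^\top w)$. We call $v$ its *whitened form*. Then
$$w^\top\Sigma w'=\sum_{i\ge1}v_iv_i',\qquad B^\top w=\sum_{i\ge1}\theta_iv_i.\tag{6.2}$$
Let $\Theta$ have rows $\theta_0^\top=(0,-1),\theta_1^\top,\dots,\theta_p^\top$. Let $P_j$ project onto coordinates $0,\dots,j$, and put $M_{j,m}=(\sum_{t\le m}P_jz_tz_t^\top P_j)^+$. Since $L$ is triangular, $A_{j,m}^{-1}H_j$ has whitened form $M_{j,m}\Theta$, and
$$H_j^\top A_{j,m}^{-1}H_j=\Theta^\top M_{j,m}\Theta,\qquad \Theta^\top P_j\Theta=Q_j.\tag{6.3}$$
Asymptotic inequalities between bounded $2\times2$ matrices may be checked one quadratic form at a time, by a finite net argument.

The first lemma uses the barrier method of Batson, Spielman and Srivastava (2012), in the form developed by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018).

**Lemma 6.1.** *Let $z_1,\dots,z_m\in\mathbb R^d$ be i.i.d. and satisfy (6.1), with $d\le(1-\delta)m$. For some $C=C(\kappa)$, with probability at least $1-Ce^{-\delta^4m/C}$,*
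$$\lambda_{\min}\Big(\frac1m\sum_tz_tz_t^\top\Big)\ge\delta^2/16 .$$

*Proof.* Put $\phi=4/\delta$ and $\rho=1/(3\kappa+2)$. We add the terms one at a time to a matrix $A$. We maintain a number $\ell<\lambda_{\min}(A)$ such that the trace of $G=(A-\ell I)^{-1}$ never increases. Initially $A=0$, $\ell=-d/\phi$ and $\operatorname{tr}G=\phi$.

Before each addition, if $\|G\|>\rho$, decrease $\ell$ by $1/\rho$. This makes $\|G\|\le\rho$ and lowers $\operatorname{tr}G$ by at least $\rho/2$. These decreases of $\ell$ therefore total at most $2\phi/\rho^2$.

Next add $zz^\top$ and increase $\ell$ by
$$s=\frac{\xi}{1+\zeta+2\rho\xi}\le\frac1{2\rho},\qquad\text{where }\ \xi=\frac{z^\top G^2z}{\operatorname{tr}G^2},\quad\zeta=z^\top Gz .$$
The shift raises the trace by at most $s\operatorname{tr}G^2/(1-s\rho)$. By the Sherman–Morrison formula, the addition then lowers it by at least $\xi(1-s\rho)\operatorname{tr}G^2/(1+\zeta)$. The net change is nonpositive because $s=(1-2s\rho)\xi/(1+\zeta)$.

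Given the past, (6.1) yields $E\xi=1$, $E\xi^2\le1+\kappa$ and $E\xi\zeta\le\phi+\kappa\rho$. By the Cauchy–Schwarz inequality,
$$Es\ge\frac1{E\,\xi(1+\zeta+2\rho\xi)}\ge\frac1{2+\phi}.$$
Finally, $m/(2+\phi)-d/\phi\ge m\delta^2/8$. Azuma's inequality with deviation $m\delta^2/32$ proves the claim when $m\delta^3\rho^2\ge256$. Otherwise the claim is trivial for large $C$. ∎

**Lemma 6.2.** *Let the $z_t$ be i.i.d. and satisfy (6.1). Let $P\preceq P'$ be orthogonal projections of ranks $d,d'$. Let $m\ge m'$, with $c=d/m$ and $c'=d'/m'$ bounded. For $0<\varepsilon\le1$ put*
$$S=\frac1m\sum_{t\le m}Pz_tz_t^\top P,\qquad G=P(S+\varepsilon I)^{-1}P,$$
*and let $g=g(c,\varepsilon)>0$ solve $\varepsilon g+g/(1+cg)=1$. Define $G',g'$ in the same way from $P',m'$. For nonrandom unit vectors $\xi,\xi'$:*

*(i) $\xi^\top G\xi'\approx g\,\xi^\top P\xi'$ and $m^{-1}\operatorname{tr}G\approx cg$;*

*(ii) if $c\le1$, then*
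$$\xi^\top GG'\xi'\approx\frac{gg'}{1-c(1-\varepsilon g)(1-\varepsilon g')}\,\xi^\top P\xi' .$$
*The errors are $O(\varepsilon^{-C}m'^{-1/2})$ in $L^2$, uniformly in $\xi,\xi'$, with an absolute exponent $C$.*

*Proof.* We may assume $\xi=P\xi$. A subscript $t$ indicates that observation $t$ has been deleted. With $q_t=(1+z_t^\top G_tz_t/m)^{-1}$,
$$G=G_t-\frac{q_t}mG_tz_tz_t^\top G_t,\qquad Gz_t=q_tG_tz_t .$$
The same holds for $G'$ when $t\le m'$, while $G'_t=G'$ when $t>m'$. The Cauchy–Schwarz inequality gives $q_tq_t'|z_t^\top G_tG_t'z_t|\le\sqrt{mm'}/\varepsilon$.

It follows that deleting observation $t$ changes either bilinear form by $O(\varepsilon^{-C}/m')$ in $L^2$, and by $O(\varepsilon^{-C}/m)$ if $t>m'$. It changes $\operatorname{tr}G$ and $\operatorname{tr}GG'$ by at most $2/\varepsilon^2$. By the Efron–Stein inequality, it remains to compute expectations.

By (6.1), $q_t\approx\nu:=(1+E\operatorname{tr}G/m)^{-1}$. Hence
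$$\xi^\top\xi'=E\,\xi^\top(S+\varepsilon I)G\xi'=E\,q_1(\xi^\top z_1)(z_1^\top G_1\xi')+\varepsilon E\,\xi^\top G\xi'\approx(\nu+\varepsilon)E\,\xi^\top G\xi'.$$
Average this over $\xi=\xi'$ in an orthonormal basis of the range of $P$. This shows that $1/(\nu+\varepsilon)$ solves the equation for $g$ up to the permitted error. The left side of that equation has derivative at least $\varepsilon$. This proves (i), and also $\nu g\approx1-\varepsilon g$.

Now put $x=E\operatorname{tr}(GG')/d$. Apply the same expansion to $\xi^\top G'\xi'=\xi^\top(S+\varepsilon I)GG'\xi'$, expanding $G'$ as well when $t\le m'$. We obtain
$$E\,\xi^\top G'\xi'\approx g^{-1}E\,\xi^\top GG'\xi'-E\Big[q_1q_1'\,\frac{z_1^\top G_1G_1'z_1}m\,(\xi^\top z_1)(z_1^\top G_1'\xi')\Big].$$
The product of the first three factors in the bracket is $\approx\nu\nu'cx$ in $L^2$. Therefore
$$E\,\xi^\top GG'\xi'\approx gg'(1+\nu\nu'cx)\,\xi^\top\xi'.$$
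Averaging as before gives $x\approx gg'+c(1-\varepsilon g)(1-\varepsilon g')x$. The denominator in (ii) is at least $\varepsilon g\ge\varepsilon/2$, so (ii) follows. ∎

**Proof of Theorem 2.1.** Take $P=P_j$, $P'=P_{j'}$ and $\delta=1/(2K)$. On the event of Lemma 6.1, $\|mM_{j,m}-G\|=O(\varepsilon K^4)$. Also $g=(1-c)^{-1}+O(\varepsilon K^3)$. The same bounds hold for the primed quantities.

Choose $\varepsilon$ to be a sufficiently small negative power of $p$. Lemma 6.2 and Chebyshev's inequality give, with the stated errors and probabilities,
$$(m-j)\,\xi^\top M_{j,m}\xi'\approx\xi^\top P_j\xi',\qquad\operatorname{tr}M_{j,m}\approx\frac j{m-j},\tag{6.4}$$
$$(m-j)(m'-j')\,\xi^\top M_{j,m}M_{j',m'}\xi'\approx\frac{\xi^\top P_j\xi'}{1-j/m}.$$
The matrix $\Theta$ is bounded by (A3), so the theorem follows from (6.2) and (6.3). Omitting coordinate $0$ produces the term $-\theta_0\theta_0^\top=-J$. ∎

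**Lemma 6.3.** *For $N\succ0$, the function $a^\top\operatorname{mmse}(F,N)a$ is nondecreasing in $N$ and concave in $F$. It is jointly lower semicontinuous, with the weak topology on $F$. If $\int\vartheta\vartheta^\top dF\preceq r$, then $\operatorname{mmse}(F,N)\preceq r:N$, with equality for $F=\mathcal N(0,r)$.*

*Proof.* Adding independent noise cannot reduce the estimation error, which gives monotonicity. With $\phi_N$ the density of $Z$,
$$a^\top\operatorname{mmse}(F,N)a=\int\min_s\int(a^\top\vartheta-s)^2\phi_N(y-\vartheta)F(d\vartheta)\,dy .$$
For each $y$ the minimum is concave in $F$ and continuous in $(F,N)$. This gives concavity and, by Fatou's lemma, semicontinuity. For the last claim use the linear estimator $r(r+N)^{-1}(\vartheta+Z)$, which is optimal when $F=\mathcal N(0,r)$. ∎

**Proof of Theorem 2.2.** We construct a prior and compare $\mathcal R(W_p)$ with the frontier of the predictive distribution. In this proof returns are divided by $\sqrt p$, so $\mathbf 1$ is replaced by $\mathbf 1/\sqrt p$ in $B$ and $H_j$.

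*Step 1: the prior.* Fix $K\ge3$ and $\varepsilon,\rho\in(0,1)$. Put $u_k=k/K$ and $j_k=\lfloor u_kp\rfloor$. For $k\ge2$ let
$$h_k=h(u_{k-1}-),\qquad c_k=u_{k-1}/h_k,\qquad m_k=\max(n_{j_{k-1}+1},\lceil ph_k\rceil).$$
Then $m_k/p\to h_k$. Give every asset in group $k$ a history of length $m_k$, with $m_1=\max(n_1,m_2)$. This only adds data, which the rule may ignore.

Let $I_k=[u_{k-2},u_{k-1})$ for $2\le k<K$, and $I_K=[u_{K-2},1]$. Put $\bar F_k=K\int_{u_{k-2}}^{u_{k-1}}F_u\,du$. Choose laws $\Phi_k$ on $\mathbb R^2$ such that:

- $\Phi_k$ is within $\rho$ of $\bar F_k$ in the bounded Lipschitz metric;
- its second moment matrix is within $\rho$ of $K\,dR(I_k)$;
- its density with respect to $\mathcal N(0,I)$ is bounded above and away from zero.

Such laws exist by (2.1). First mix $\bar F_k$ with a small proportion of a centred normal law that carries the missing second moment. Then truncate, smooth, and mix with a small proportion of $\mathcal N(0,I)$.

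The assets of group 1 are independent $\mathcal N(0,1)$, and we put $\Phi_1=\delta_{(1,0)}$. For $j$ in group $k\ge2$ let
$$y_{tj}=\omega_j^\top(1,y_{t,1:j_{k-1}})+e_{tj},$$
with independent standard normal errors. Writing $H=H_{j_{k-1}}$, we have $\theta_j=(p^{-1/2},0)^\top-H^\top\omega_j$. Let $P^\perp$ project onto the orthogonal complement of the columns of $H$. Draw, all independently,
$$\sqrt p\,\theta_j\sim\Phi_k,\qquad P^\perp\omega_j\sim\mathcal N(0,\tau_kP^\perp/p).$$

Let $T$ be the unit lower triangular matrix with $z_t=T(1,y_t)$. The rows of $I-T$ in group $k$ form the sum of two matrices. One has rank at most two and Frobenius norm of order one. The other is a projected Gaussian matrix with entry variance $\tau_k/p$. Moreover $(I-T)^K=0$. Hence $\|T\|$ and $\|T^{-1}\|$ have bounded moments of all orders, and they lie below a constant with probability tending to one. So does the condition number of $\Sigma$.

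Let $T_k$ be the leading submatrix of $T$ on coordinates $0,\dots,j_{k-1}$. Its law involves only $\tau_2,\dots,\tau_{k-1}$. We can therefore choose the constants $\tau_k$ successively so that, with probability tending to one,
$$p\|T_k\|^2/\tau_k\le\varepsilon m_k.\tag{6.5}$$

Put $\Gamma_k=K^{-1}\int\vartheta\vartheta^\top d\Phi_k$ and $Q^{(k)}=J+\Gamma_1+\dots+\Gamma_k\succ0$. By the law of large numbers, the measures in (A3) and (A4) converge in probability, and $Q_{j_k}\to Q^{(k)}$. The construction moves mass by at most $2/K$. The limits are therefore as close as we wish to $dR$ and $du\,F_u$ when $K$ is large and $\rho$ is small.

*Step 2: reduction to the predictive frontier.* The likelihood factorizes over assets, so the $\omega_j$ are independent under the posterior. Each has a Gaussian law with covariance $O(1/p)$ in norm, multiplied by a density bounded above and away from zero. The Gaussian Poincaré inequality is stable under such perturbations and under products. Thus the posterior satisfies a Poincaré inequality with constant $O(1/p)$.

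Let $\Omega=T^{-1}T^{-\top}$ be the second moment matrix of $(1,y_t)$, and let bars denote posterior means. For unit vectors $\xi,\xi'$ that depend on the data, the gradient of $\xi^\top\Omega\xi'$ in $T$ has norm at most $2\|T^{-1}\|^3$. Hence $\xi^\top(\Omega-\bar\Omega)\xi'\to0$ in $L^2$.

Enlarging the span if necessary, we may assume that $W_p$ has orthonormal columns. Then $W_p^\top\Sigma W_p\succeq\|T\|^{-2}I$. It follows that $\mathcal R(W_p)$ changes by $o_P(1)$ when $\Omega$ is replaced by $\bar\Omega$. By (1.1),
$$\mathcal R(W_p)\preceq R^{\rm pred}+o_P(1),$$
where $R^{\rm pred}$ is the frontier matrix of the predictive distribution.

As in Stambaugh (1997), this distribution is described by successive regressions. At a new date, the residual $y_j-\bar\omega_j^\top(1,y_{1:j_{k-1}})$ equals
$$e_j+(\omega_j-\bar\omega_j)^\top(1,y_{1:j_{k-1}}).$$
By posterior independence, these residuals are centred and uncorrelated given the data. With $\Omega_k=T_k^{-1}T_k^{-\top}$, and $d_j=1$ in group 1, we obtain
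$$R^{\rm pred}=\sum_j\frac{\bar\theta_j\bar\theta_j^\top}{d_j},\qquad d_j=1+\operatorname{tr}\{\bar\Omega_k\operatorname{Cov}(\omega_j\mid\text{data})\}.\tag{6.6}$$

*Step 3: evaluation of (6.6).* Fix $k\ge2$ and put $\Xi=(A_{j_{k-1},m_k}+pP^\perp/\tau_k)^{-1}$. Integrating out $P^\perp\omega_j$ shows that, given the older groups, the data on $\theta_j$ are equivalent to one observation from $\mathcal N(\theta_j,H^\top\Xi H)$. Also
$$\operatorname{Cov}(\omega_j\mid\text{data})\succeq\operatorname{Cov}(\omega_j\mid\text{data},\theta_j)=\Xi^\circ:=\Xi-\Xi H(H^\top\Xi H)^{-1}H^\top\Xi .$$
On the event (6.5) we have $T_k^{-\top}\Xi T_k^{-1}\succeq G/m_k$, with $G$ as in Lemma 6.2.

Apply that lemma conditionally on the parameters, and write $g_k=g(c_k,\varepsilon)$. Since $\Xi-\Xi^\circ$ has rank two, eigenvalue interlacing gives
$$\operatorname{tr}(\Omega_k\Xi^\circ)\ge\frac{\operatorname{tr}G-2/\varepsilon}{m_k}=c_kg_k+o_P(1).$$
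The left side is nonnegative, so its posterior mean is also at least $c_kg_k-o_P(1)$. Thus $d_j\ge1+c_kg_k-o_P(1)$ throughout group $k$. The lemma also gives
$$pH^\top\Xi H\succeq g_kQ^{(k-1)}/h_k-o_P(1).$$

Given the data of the older groups, the vectors $\sqrt p\,\bar\theta_j$ in group $k$ are i.i.d. They have bounded fourth moments and second moment matrix $K\Gamma_k-\operatorname{mmse}(\Phi_k,pH^\top\Xi H)$. The law of large numbers and Lemma 6.3 yield
$$R^{\rm pred}\preceq\Gamma_1+\sum_{k\ge2}\frac{\Gamma_k-K^{-1}\operatorname{mmse}(\Phi_k,g_kQ^{(k-1)}/h_k)}{1+c_kg_k}+o_P(1).\tag{6.7}$$

*Step 4: limits.* As $\varepsilon\to0$, $g_k$ tends to $1/(1-c_k)$ if $c_k<1$ and to infinity otherwise. Next let $\rho\to0$. By the semicontinuity and concavity in Lemma 6.3, the upper limit of the nonrandom part of (6.7), as a quadratic form, is at most
$$\Gamma_1+\sum_{k\ge2:\ c_k<1}(1-c_k)\Big\{dR(I_k)-\int_{u_{k-2}}^{u_{k-1}}\operatorname{mmse}\Big(F_u,\frac{J+\Gamma_1+dR([0,u_{k-2}))}{h_k-u_{k-1}}\Big)du\Big\}.$$

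Finally let $K\to\infty$. For each $u$, the value $c_k$ with $u\in I_k$ tends to $c(u)$, by the continuity properties in (A1). The noise matrix tends to $N(u)$ for almost every $u\in\mathcal U$. Dominated convergence for the first term and Fatou's lemma for the second bound the upper limit by $R^*$.

So for every $\iota>0$ there is a prior under which, with probability tending to one:

- the condition number is below a constant depending on $\iota$;
- the measures in (A3) and (A4) are within $\iota$ of their prescribed limits, in the bounded Lipschitz metric;
- $\mathcal R(W_p)\preceq R^*+\iota I$.

Hence there are nonrandom parameters with the first two properties under which the third has probability tending to one. Letting $\iota=\iota_p\to0$ slowly enough proves the theorem. For its last sentence take $F_u=\mathcal N(0,r(u))$. ∎

The remaining proofs use two facts. First, by (A1), $j/p\to u$ implies
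$$c(u-)\le\liminf j/n_j\le\limsup j/n_j\le c(u),\tag{6.8}$$
where $c(0-)=0$. Second, suppose that finite measures $\nu_p$ converge weakly to $\nu$ on $[0,1]$. If uniformly bounded functions satisfy $\limsup f_p(u_p)\le f(u)$ whenever $u_p\to u$, then
$$\limsup\int f_p\,d\nu_p\le\int f\,d\nu.\tag{6.9}$$
This follows from Skorokhod's representation and Fatou's lemma. We write $\bar c=\min(c,1)$.

**Proof of Theorem 3.1.** Let $Q_*$ and $\Lambda_k$ be the population versions of $\hat Q_*$ and $\hat\Lambda_k$. Put
$$\Pi_k=(\Delta_k+\Lambda_k)^{-1}\Delta_k,\qquad R^K=\sum_{k\text{ active}}(1-c_k)\Delta_k\Pi_k .$$
By (A1) and (A3), $Q_*$ and its inverse are bounded, so $\|(\Delta_k+\Lambda_k)^{-1}\|=O(K^2)$. Since $K=p^{o(1)}$, Theorem 2.1, (2.2) and a union bound give
$$\hat R=R^K+o_P(1),\qquad B^\top\hat W=R^K+o_P(1),$$
$$\hat W^\top\Sigma\hat W=R^K-K^{-2}\sum_{k\text{ active}}(1-c_k)\Pi_k^\top Q_*\Pi_k+o_P(1).$$

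Simultaneous diagonalization shows that $\Pi_k^\top\Lambda_k\Pi_k$ is at most $\Delta_k$ and at most $\Lambda_k$. Fix a small $u_0>0$. For groups with $j_{k-1}\ge u_0p$ we have $K^{-2}Q_*\preceq C(u_0)K^{-1}\Lambda_k$, so they contribute $O(1/K)$ to the subtracted term. The other groups contribute at most the sum of their $\Lambda_k$, which is $O(u_0+1/K)$. This proves (i).

For (ii), recall that $\Delta\Pi=\Delta-\Delta:\Lambda$ and
$$a^\top(\Delta:\Lambda)a=\min_\varphi\{(a-\varphi)^\top\Delta(a-\varphi)+\varphi^\top\Lambda\varphi\}.$$
Let $\varphi:[0,1]\to\mathbb R^2$ be continuous and put $\varphi_k=\varphi(k/K)$. For active groups, $(1-c_k)\eta_k\le(j_k-j_{k-1})/m_k$. Therefore
$$a^\top(R_p-R^K)a\le\sum_{k=1}^K\Big\{\bar c_k\,a^\top\Delta_ka+(1-\bar c_k)(a-\varphi_k)^\top\Delta_k(a-\varphi_k)+\frac{j_k-j_{k-1}}{m_k}\varphi_k^\top Q_{j_{k-1}}\varphi_k\Big\}+O(1/K).$$
By (6.8), (6.9) and dominated convergence, the upper limit is at most
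$$\int\bar c\,a^\top dR\,a+\int\{1-\bar c(u-)\}(a-\varphi)^\top dR\,(a-\varphi)+\int\frac{\varphi^\top Q\varphi}h\,du .$$

Continuous functions are dense in $L^2(du+\operatorname{tr}dR)$, so this bound extends to bounded measurable $\varphi$. Take $\varphi=a$ on a Lebesgue null set carrying the singular part of $dR$. Elsewhere take the pointwise minimizer, replaced by zero where it exceeds a level that we then send to infinity. Since $Q/h=(1-c)N$ on $\mathcal U$, the bound becomes
$$a^\top\Big\{\int\bar c\,dR+\int_{\mathcal U}(1-c)(r:N)\,du\Big\}a=a^\top\{R(1)-R^{\rm lin}\}a .$$
As $R_p\to R(1)$, this proves the first claim in (ii). The second follows from (i) by taking $x=a$ in (1.1). ∎

**Proof of Theorem 3.2.** The estimator does not depend on the choice of basis, so assume $V^\top\Sigma V=I$. The matrix $V$ has $O(\log p)$ columns and is independent of the reserved dates. By (A2), the Frobenius norms of $S_V-I$ and $B_V-V^\top B$ are $O_P(p^{-1/4}\log p)$.

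Hence $B^\top\tilde W$, $\tilde W^\top\Sigma\tilde W$ and $\tilde R$ all equal $\mathcal R(V)+o_P(1)$. This proves (i). Reserving the dates does not change $h$, so (ii) follows from (1.1) and Theorem 3.1.

For (iii), fix $a$ and a listed pair $(\psi,\delta)$. By (1.1), it suffices to bound
$$\mathcal L=\|X(\psi,\delta)a-\Sigma^{-1}Ba\|_\Sigma^2 .$$
Let $\mathcal J=\{j:\varrho_j\le1-\delta\}$, $M_j=M_{j-1,n_j}$ and $s_j=\sigma_j/\hat\sigma_j$. Let $\mathcal F_j$ be generated by $s_j$ and the returns of assets $1,\dots,j-1$.

*Step 1: a martingale decomposition.* Write $\mathbf e_j$ for the coordinate vectors. The standardized residual of regression $j$ has whitened form $s_j(\mathbf e_j-\xi_j)$, where by normal regression theory
$$\xi_j\mid\mathcal F_j\sim\mathcal N(0,M_j),\qquad\hat\theta_j=s_j(\theta_j-\Theta^\top\xi_j),\qquad N_j=\Theta^\top M_j\Theta .$$
The matrices $M_j$ increase with $j$, since adding a regressor or removing a date increases the padded inverse. Lemma 6.1, Theorem 2.1 and chi-square tail bounds therefore show that, with probability tending to one, for all $j\in\mathcal J$,
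$$\|M_j\|\le C/p,\qquad|s_j-1|\le p^{-1/3},\qquad\sup\|\nabla f_j\|\le C.\tag{6.10}$$
For the last bound, note that $\psi$ vanishes for small $u$, and that $pN_j$ is bounded below once $j/p$ is bounded away from zero.

The event (6.10) for index $j$ belongs to $\mathcal F_j$. In the moment bounds below, the $j$th summand is multiplied by its indicator.

Evaluate $f_j$ and $\nabla f_j$ at $\hat\theta_j$, and put
$$b_j=(1-\varrho_j)s_ja^\top f_j-a^\top\theta_j,\qquad E_j=-(1-\varrho_j)\{s_j\xi_j\,a^\top f_j+s_j^2M_j\Theta\nabla f_j^\top a\}.$$
Gaussian integration by parts (Stein, 1981) shows that $E_j$ has conditional mean zero given $\mathcal F_j$. Replacing $s_j^2$ by $1$ in its last term changes $\sum_jE_j$ by $O(p^{-1/3})$ in norm. Hence, by (6.2),
$$\sqrt{\mathcal L}\le\Big\{\Big|\sum_{j\in\mathcal J}(b_j\mathbf e_j+E_j)\Big|^2+\sum_{j\notin\mathcal J}(a^\top\theta_j)^2\Big\}^{1/2}+o_P(1).$$

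*Step 2: the cross terms.* Put $Y_j=\sum_{i\le j}(b_i\mathbf e_i+E_i)$ and $\pi_j=|\theta_j|^2+1/p$, so that $\sum_j\pi_j=O(1)$. By (6.10) and Gaussian moment bounds,
$$E(b_j^2\mid\mathcal F_j)\le C\pi_j,\qquad\operatorname{Cov}(E_j\mid\mathcal F_j)\preceq C\pi_jI/p .$$
Both $Y_{j-1}$ and $E_j$ are supported on coordinates below $j$. Therefore
$$|Y_j|^2=|Y_{j-1}|^2+b_j^2+|E_j|^2+2Y_{j-1}^\top E_j .$$
Thus $E|Y_j|^2=O(1)$, and the martingale $\sum_jY_{j-1}^\top E_j$ has variance $O(1/p)$.

Both $\operatorname{tr}M_j$ and $\varrho_j/(1-\varrho_j)$ are monotone on $\mathcal J$, and the latter is bounded. Applying (6.4) at finitely many indices shows that their difference tends to zero uniformly. Gaussian concentration then gives $|\xi_j|^2=\varrho_j/(1-\varrho_j)+o_P(1)$ uniformly on $\mathcal J$. The second term of $E_j$ has norm $O(1/p)$, so
$$\sum_{j\in\mathcal J}|E_j|^2=\sum_{j\in\mathcal J}\varrho_j(1-\varrho_j)(a^\top f_j)^2+o_P(1).$$
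Adding $\sum_jb_j^2$ and completing the square gives
$$\mathcal L\le\sum_{j=1}^p\{\min(\varrho_j,1)+\delta\}(a^\top\theta_j)^2+\sum_{j\in\mathcal J}(1-\varrho_j)\{a^\top(f_j(\hat\theta_j)-\theta_j)\}^2+o_P(1).\tag{6.11}$$

*Step 3: the limit.* By (6.8) and (6.9), the first sum in (6.11) has upper limit at most $\int\bar c\,a^\top dR\,a+C\delta$.

The second sum is the loss in a compound decision problem in the sense of Robbins (1951). By (6.10) we may set $s_j=1$ in it. Its terms then have conditional second moments $O(p^{-2})$, so they may be replaced by their conditional means.

Multiplied by $p$, these means are bounded. On the support of $\psi$ they are continuous in $(j/p,\sqrt p\,\theta_j,pN_j)$, uniformly in the middle argument, and elsewhere they equal $a^\top pN_ja$, in each case apart from the weight $1-\varrho_j$. Theorem 2.1 gives $pN_{\lceil up\rceil}\to N(u)$ in probability for almost every $u\in\mathcal U$. By (A4), the second sum converges in probability to
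$$\int_{\{c\le1-\delta\}}(1-c)\,E\big[a^\top\{Z+C(u)\psi(u,C(u)^{-1}(\vartheta+Z))\}\big]^2du.\tag{6.12}$$
Here $\vartheta\sim F_u$ and $Z\sim\mathcal N(0,N(u))$ are independent, and $C(u)=\operatorname{diag}(N(u))^{1/2}$.

The choice $\psi=-C(u)^{-1}E(Z\mid\vartheta+Z)$ turns the expectation in (6.12) into $a^\top\operatorname{mmse}(F_u,N(u))a$. This function is square integrable, so it is an $L^2$ limit of listed functions.

Hence, for every $\iota>0$, some listed pair has $\mathcal L\le a^\top\{R(1)-R^*\}a+\iota+o_P(1)$. Its fund lies in the span of $V$ for all large $p$, and (1.1) gives (iii). ∎
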